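\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Superexponential Run Counts in Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic reservoir computer with $L$ binary detectors has $2^L$ computational nodes, namely the probabilities of its outcomes, which are estimated by running the device repeatedly. Ehlers, Nurdin and Soh proved that stochastic echo state networks are universal, and left open how many runs it takes to resolve their nodes. We show that for both of their hardware designs the answer is superexponential. With the best possible weights, resolving all nodes takes $\exp\Theta(L^2/\log L)$ runs for independent uniform inputs, and $\exp\Theta(L^2)$ runs for independent inputs from a finite alphabet. With fewer runs, only an exponentially small fraction of the nodes can be resolved. The cause is the same noise that guarantees fading memory, and the lower bounds extend to error-correcting and quantum reservoirs. Smoothness matters: for every $k$ we give a $C^k$ activation for which the count with uniform inputs drops to $\exp\Theta(L)$. Finally, for the two designs in a narrow operating window, we determine the cost of resolving a prescribed number of nodes. Over a wide range, $N$ runs resolve $\exp\Theta(\log L\sqrt{\log N})$ of them.
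\end{abstract}

A reservoir computer drives a fixed dynamical system with an input sequence and trains a linear combination of the resulting signals. Its power is limited by the number of linearly independent signals, or computational nodes \cite{Dambre}. Ehlers, Nurdin and Soh \cite{ENS} proposed using the outcome probabilities of a stochastic system as the signals, so that $L$ binary detectors supply $2^L$ nodes. They proved that stochastic echo state networks (ESNs) of this kind are universal, and they described a qubit design and an optical design.

The probabilities have to be estimated from repeated runs. In the experiments of Ref.~\cite{ENS}, the number of runs needed to reach the ideal performance was a small multiple of $1/\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the Gram matrix of the nodes. The authors observed that new detectors bring ever smaller eigenvalues, and called for an investigation of the effect. They allowed that the number of runs might be exponential in the size of the hardware, and they raised the problem of finding reservoirs in which every direction is easy to resolve.

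Earlier theory gives a formula for the effect of sampling noise on a given reservoir \cite{Hu}, arguments that limit the capacity of a single run \cite{Polloreno}, and exponential sampling costs for scrambling quantum reservoirs \cite{Xiong}. To our knowledge, no superexponential cost was known to hold for every choice of weights, and the optimal cost was not known for either design.

The main finding of this paper is that the optimal cost is superexponential. We determine its logarithm up to constant factors. The lower bound holds for every choice of weights and every distribution of inputs, and explicit networks attain it for independent inputs. We also identify a way around it, which is to combine analog inputs with an activation that is not analytic.

\subsection*{Stochastic Echo State Networks}

We use the model of Ref.~\cite{ENS}, with binary detectors and inputs $u_k\in[-1,1]$. An \emph{activation} is a function $\varrho:[-R,R]\to[0,1]$, and we call $[-R,R]$ its \emph{window}. A \emph{network} is a pair $A\in\mathbb R^{L\times L}$, $B\in\mathbb R^L$ such that every component of
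\[
z=Ax+Bu
\]
lies in the window whenever $x\in\{0,1\}^L$ and $|u|\le1$. Given the current outcome $x$ and input $u$, the bits of the next outcome are independent, and bit $i$ equals $1$ with probability $\varrho(z_i)$. This defines a column-stochastic matrix $p(u)$, and the vector of outcome probabilities evolves by
\begin{equation}\label{eq:rec}
P_{k+1}=p(u_k)P_k .
\end{equation}
Throughout, activations satisfy the universality criteria of Ref.~\cite{ENS}:
\begin{enumerate}
\item $\varrho$ is continuous;
\item $\varrho$ never equals $0$, or it never equals $1$;
\item $\varrho$ is strictly monotonic near $0$.
\end{enumerate}
The first two imply that \eqref{eq:rec} has a unique solution in probability vectors, which depends continuously on the input history \cite[Lemma 1]{ENS}. The qubit and optical designs have the activations
\[
\varrho_{\rm q}(\zeta)=\tfrac12(1+\sin2\zeta)\quad(R<\pi/4),\qquad
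\varrho_{\rm o}(\zeta)=1-e^{-(1+\zeta)^2}\quad(R<1).
\]

\subsection*{Resolving Computational Nodes}

Let $\E$ denote the average over some distribution of input histories. This may be the empirical distribution of a training set. By \emph{uniform inputs} we mean inputs that are independent and uniform on $[-1,1]$. Write $P=P_0$, $\bar P=\E P$ and $K=\E PP^\top$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of
\[
\diag(\bar P)^{-1/2}\,K\,\diag(\bar P)^{-1/2},
\]
where outcomes with $\bar P_x=0$ are deleted and the list is padded with zeros. These are the min-max values of the quotient $\E(W^\top P)^2/\sum_x\bar P_xW_x^2$. In particular $\lambda_n(K)\le\kappa_n\le1$, where $\lambda_n(K)$ is the $n$th largest eigenvalue of $K$. The eigenvectors with $\kappa_j>0$ give orthonormal functions $y_j$ of the input history, the eigentasks of Hu et al.~\cite{Hu}.

Let $\hat P$ be the vector of outcome frequencies in $N$ independent runs on the same history. For every square-integrable target $y$, averaging also over the runs gives
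\begin{equation}\label{eq:mse}
\min_W\E\,(y-W^\top\hat P)^2=\E y^2-\sum_j\frac{N\kappa_j}{1+(N-1)\kappa_j}\,(\E\,yy_j)^2 .
\end{equation}
This formula comes from Ref.~\cite{Hu} and is rederived in Supplementary Information~\ref{si:noise}.

\begin{definition}
We say that $N$ runs \emph{resolve $n$ nodes} if there is an $n$-dimensional space of targets on which the error \eqref{eq:mse} is at most $\frac12\E y^2$. Equivalently, $N+1\ge1/\kappa_n$. For a given activation and input distribution, the \emph{cost of $n$ nodes} is
\[
\cN_L(n)=\inf\{1/\kappa_n:\ (A,B)\text{ is a network with }L\text{ detectors}\}.
\]
\end{definition}

The designer is thus free to choose the targets as well as the weights. The threshold $\frac12$ is unimportant. By \eqref{eq:mse}, every $n$-dimensional space of targets contains one whose relative error is at least $1-N\kappa_n$.

Logarithms are natural unless marked. Unless stated otherwise, $L$ is sufficiently large. The constants $c,C>0$, and those implied by $O$ and $\Theta$, may depend on the activation and its window but never on $L$, $A$ or $B$. For inputs from a finite alphabet they may also depend on the alphabet and, in upper bounds, on the law of one input.

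\section*{Results}

\subsection*{The Cost of All Nodes}

Our main result gives the cost of the full set of nodes in three regimes.

\begin{theorem}[Cost of all nodes]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every activation, and i.i.d.\ nonconstant inputs from a finite alphabet,
\[
\log\cN_L(2^L)=\Theta(L^2).
\]
\item[(ii)] For $\varrho_{\rm q}$ and $\varrho_{\rm o}$, in any of their windows, and uniform inputs,
\[
\log\cN_L(2^L)=\Theta(L^2/\log L).
\]
\item[(iii)] For each integer $r\ge1$, the activation $\varrho(\zeta)=\frac12+\zeta+\max(\zeta,0)^r$ with $R=\frac18$, and uniform inputs,
\[
\log\cN_L(2^L)=\Theta(L).
\]
\end{enumerate}
The lower bound in (i) holds for every distribution of histories over the alphabet. The lower bound in (ii) holds for every distribution of histories and every activation that is analytic on its closed window. Both already hold for $\cN_L(n)$ whenever $n\ge2^{(1-c)L}$. All these statements remain true if $\kappa_n$ is replaced by $\lambda_n(K)$.
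\end{theorem}

Neither design can therefore be tuned so that exponentially many runs resolve its nodes, or even a fixed positive fraction of them. Part (iii) shows that analyticity cannot be weakened to any finite order of differentiability.

\subsection*{General Noisy Reservoirs}

The lower bounds use very little of the ESN structure. They need only independent noise on the detectors and a limit on how intricately one step depends on its input.

\begin{definition}
Let $0<\delta<1$. A \emph{$\delta$-noisy reservoir} is a system of either of the following kinds, whose state is a measurable function of the input history and evolves under maps $p(u)$ as in \eqref{eq:rec}.
\begin{itemize}
\item \emph{Classical}, with $M=2^L$. Here $p(u)=Z^{\otimes L}q(u)$, where $q(u)$ is any column-stochastic matrix, and $Z$ fixes $0$ and turns $1$ into $0$ with probability $\delta$.
\item \emph{Quantum}, with $M=4^L$. The state is a density matrix on $L$ qubits, and $p(u)=\cZ^{\otimes L}\circ q(u)$. Here $q(u)$ is any channel, and $\cZ$ is a qubit channel with $\langle1|\cZ(\sigma)|1\rangle=(1-\delta)\langle1|\sigma|1\rangle$ for all $\sigma$. The readout $P$ is the outcome distribution of any fixed measurement with finitely many outcomes.
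\end{itemize}
The reservoir has \emph{input dimension at most $D\ge1$} if some space of linear maps of dimension at most $D$ comes within $e^{-L^2}$ of $p(u)$ for every allowed input $u$. We use the operator norm induced by the $1$-norm, which in the quantum case is the trace norm on Hermitian matrices.
\end{definition}

The quantum case includes amplitude damping and random resets to $|0\rangle$. It also includes depolarizing noise of rate $2\delta$, which is a random reset to $|1\rangle$ followed by a reset to $|0\rangle$ with probability $\delta$. An alphabet of size $D$ gives input dimension at most $D$. We show in the Methods section that an ESN with analytic activation has input dimension $O(L^3)$.

\begin{theorem}[Arbitrary dynamics]\label{thm:general}
Let $L\ge2$ and $a=\delta^2/18$. For every $\delta$-noisy reservoir with input dimension at most $D$, and every distribution of histories,
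\[
\kappa_n\le13\exp\left(-\frac{a^2L^2}{4\log(D+1)}\right)\qquad\text{for all }n\ge8Me^{-aL/2}.
\]
\end{theorem}

The map $q(u)$ may act on all detectors at once, discard entropy, and perform perfect error correction.

\subsection*{The Cost of Fewer Nodes}

In a narrow window we can also determine the cost of a much smaller set of nodes. For an integer $1\le\ell\le L$, put
\[
\Psi(\ell,L)=\frac{\ell^2}{\log L\,\log(2L/\ell)} .
\]

\begin{theorem}[Narrow windows]\label{thm:spectrum}
Take $\varrho_{\rm q}$ or $\varrho_{\rm o}$ with $R\le\frac14$. For every distribution of histories,
\[
\log\cN_L(2^\ell)\ge c\,\Psi(\ell,L)\qquad\text{if }C\log^2L\le\ell\le L .
\]
For uniform inputs and each fixed $\nu>0$, with constants that may depend on $\nu$,
\[
\log\cN_L(2^\ell)=\Theta(\Psi(\ell,L))\qquad\text{if }L^\nu\le\ell\le L .
\]
\end{theorem}

\begin{corollary}\label{cor:runs}
Take $\varrho_{\rm q}$ or $\varrho_{\rm o}$ with $R\le\frac14$. Let $n_L(N)$ be the largest number of nodes that $N$ runs resolve in any network with $L$ detectors. Then
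\[
\log n_L(N)\le C\log L\,\bigl(\log L+\sqrt{\log N}\bigr).
\]
For uniform inputs and fixed $\nu>0$, we have $\log n_L(N)=\Theta(\log L\sqrt{\log N})$ throughout the range $L^\nu\le\log N\le L^{2-\nu}$.
\end{corollary}

For example, with uniform inputs, $2^L$ runs resolve only $\exp\Theta(\sqrt L\log L)$ of the $2^L$ nodes.

\section*{Discussion}

Theorem~\ref{thm:main} shows that very small Gram eigenvalues, like those reported in Ref.~\cite{ENS}, cannot be avoided by a better choice of weights as the network grows. The entries of $K$ sum to one, so $\lambda_1(K)\ge2^{-L}$. Hence for both designs $K$ has condition number at least $\exp(cL^2/\log L)$ on every training set, even when the probabilities are known exactly. The responsible hypothesis is Criterion 2, which was imposed to secure fading memory.

The obstruction differs from forgetting. An error-correcting reservoir can keep a bit for an exponentially long time \cite{Baumann}, and Theorem~\ref{thm:general} still applies to it. Error correction protects information that lives in an exponentially small fraction of the linear dimensions. To fill the remaining dimensions, a reservoir must combine many past inputs, and it pays a factor $e^{-cL}$ for each step back. Each input multiplies the available dimension by at most $D+1$, so about $L/\log(D+1)$ steps are needed. A nonanalytic activation escapes because a single analog input can then fill every dimension.

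Our results have three limitations. First, they concern the linear readout that defines a reservoir computer. In the network used for Theorem~\ref{thm:main}(i), $e^{O(L)}$ runs suffice to recover the last $L$ inputs with high probability by thresholding detector frequencies, so nonlinear decoding can be much cheaper. Second, the bounds are asymptotic, and our constants are too weak to predict the experiments with a handful of detectors in Ref.~\cite{ENS}. Third, we count nodes without regard to any particular task. The nodes in Theorem~\ref{thm:main}(iii), for instance, describe exponentially fine features of the latest input. We have not determined the leading constants, or the cost of fewer than $2^{(1-c)L}$ nodes in wide windows.

\section*{Methods}

Each lower bound shows that all the vectors $P$ lie very close to one subspace of small dimension. We first explain how such a subspace bounds the eigenvalues, and how a subspace that works for one step yields a much more accurate one after many steps. We then construct the one-step subspaces, for arbitrary dynamics and for narrow windows.

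Each upper bound exhibits a network and an $n$-dimensional space of weight vectors on which
\begin{equation}\label{eq:goal}
\E(W^\top P)^2\ge\Lambda\,\|W\|_\infty^2 .
\end{equation}
By the min-max principle, this gives $\kappa_n\ge\Lambda$ and $\lambda_n(K)\ge2^{-L}\Lambda$.

We use the following classical facts about polynomials \cite{DL}, where $\|f\|$ is the root mean square of $f$ on $[-1,1]$.
\begin{enumerate}
\item[(P1)] A function analytic on a closed interval has polynomial approximations of degree $d$ with uniform error at most $Ce^{-cd}$.
\item[(P2)] A monic polynomial of degree $d$ has modulus at least $(\theta/2)^d$ somewhere on $[-\theta,\theta]$.
\item[(P3)] A polynomial of degree at most $d$ satisfies $\max_{[-1,1]}|f^{(j)}|\le(d+1)^{2j+1}\|f\|$. This combines the Markov and Nikolskii inequalities.
\end{enumerate}

\subsection*{Subspaces and Eigenvalues}

The first lemma uses the volume argument behind the Carl--Triebel inequality \cite{CT}.

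\begin{lemma}\label{lem:eig}
Let $m\ge1$ be an integer and $\eta>0$. If $P$ always lies within $\eta$, in the $1$-norm, of a fixed subspace $V$ of dimension at most $m$, then $\kappa_{2m}\le9\sqrt\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$ and $\kappa_{2m}>0$. Delete the coordinates with $\bar P_x=0$, which increases neither distances nor $\dim V$. The matrix $Q=K\diag(\bar P)^{-1}$ is diagonalizable over $\mathbb R$, with eigenvalues $\kappa_j$. Its column $x$ is $\E[P_xP]/\bar P_x$, a weighted average of the vectors $P$. So for $\|v\|_1\le1$ we have $\|Qv\|_1\le1$ and $\dist(Qv,V)\le\eta$.

The ball of radius $2$ in $V$ is covered by at most $(1+4/\eta)^m\le(5/\eta)^m$ balls of radius $\eta$. Hence the image of the unit ball under $Q$ is covered by that many balls of radius $2\eta$. Let $Y$ be the span of the first $2m$ eigenvectors of $Q$. The image of the unit ball of $Y$ lies in $Y$, and it is covered by at most $(5/\eta)^m$ balls of radius $4\eta$ centered in $Y$. Comparing volumes in $Y$ gives
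\[
\kappa_{2m}^{2m}\le\kappa_1\cdots\kappa_{2m}\le(5/\eta)^m(4\eta)^{2m}=(80\eta)^m.\qedhere
\]
\end{proof}

The next lemma is an approximate version of the usual construction of a reachable subspace in control theory.

\begin{lemma}[Amplification]\label{lem:amp}
In a finite-dimensional normed space, let $V_1$ be a subspace and $\cP$ a space of linear maps of dimension at most $D$. Suppose that every $p(u)$ is within $\eta$ of $\cP$ in operator norm, and that for some $\varepsilon\le1$,
\[
\dist(p(u)v,V_1)\le\varepsilon\|v\|\qquad\text{for all }u,v .
\]
Then for each $t\ge1$ there is a subspace $V_t$ of dimension at most $(D+1)^{t-1}\dim V_1$ such that every solution of \eqref{eq:rec} in the unit ball satisfies
\[
\dist(P_k,V_t)\le\varepsilon^t+2t\eta .
\]
\end{lemma}

\begin{proof}
Put $V_0=\{0\}$ and $V_{j+1}=V_1+\operatorname{span}(\cP V_j)$. Then $\dim V_t\le(1+D+\dots+D^{t-1})\dim V_1$. Let $d_j\le1$ be the supremum of $\dist(P_k,V_j)$ over all times and all solutions in the unit ball. Choose $v\in V_j$ with $\|P_k-v\|\le d_j$, so that $\|v\|\le2$. Choose $\tilde p\in\cP$ within $\eta$ of $p(u_k)$. Then
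\[
P_{k+1}=\tilde pv+(p(u_k)-\tilde p)v+p(u_k)(P_k-v).
\]
The first term lies in $V_{j+1}$, the second has norm at most $2\eta$, and the third is within $\varepsilon d_j$ of $V_1$. Thus $d_{j+1}\le\varepsilon d_j+2\eta$, and the claim follows by induction.
\end{proof}

\subsection*{One Layer of Noise}

The matrix $Z^{\otimes L}$ is invertible, but it is exponentially close to a matrix of much smaller rank. We see this by setting aside the strings of atypical weight. That device comes from the work of Alman and Williams \cite{AW} and Alman \cite{Alman} on the rigidity of Kronecker powers.

\begin{lemma}\label{lem:noise}
For every $\delta$-noisy reservoir, with $a=\delta^2/18$, there is a subspace $V_1$ of dimension at most $4Me^{-aL}$ such that $\dist(p(u)v,V_1)\le e^{-aL}\|v\|_1$ for all $u$ and $v$.
\end{lemma}

\begin{proof}
Call a string \emph{heavy} if it has more than $(\frac12+\frac\delta6)L$ ones, and \emph{light} if it has fewer than $(\frac12-\frac\delta6)L$. By Hoeffding's inequality, each kind numbers at most $2^Le^{-aL}$. If $x$ is not heavy, then after the noise its weight is binomial with mean at most
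\[
(1-\delta)(\tfrac12+\tfrac\delta6)L\le(\tfrac12-\tfrac\delta3)L .
\]
By Hoeffding's inequality again, the result is light except with probability at most $e^{-aL}$.

In the classical case, let $V_1$ be spanned by the vectors $Z^{\otimes L}e_x$ with $x$ heavy and the basis vectors $e_y$ with $y$ light. Every column of $Z^{\otimes L}$ is within $e^{-aL}$ of $V_1$. Since $\|q(u)v\|_1\le\|v\|_1$, the claim follows.

In the quantum case, let $\Pi$ project onto the strings that are not heavy, and $\Pi'$ onto those that are not light. Let $U$ be the real space of Hermitian $X$ with $\Pi X\Pi=0$, and define $U'$ likewise from $\Pi'$. Each has dimension at most $2\cdot2^L\cdot2^Le^{-aL}$. Put $V_1=\cZ^{\otimes L}(U)+U'$.

For a density matrix $\sigma$, let $\sigma'=\cZ^{\otimes L}(\Pi\sigma\Pi)$. Then
\[
\cZ^{\otimes L}(\sigma)-\Pi'\sigma'\Pi'=\cZ^{\otimes L}(\sigma-\Pi\sigma\Pi)+(\sigma'-\Pi'\sigma'\Pi')\in V_1 .
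\]
The adjoint of $\cZ$ fixes the identity and multiplies $|1\rangle\langle1|$ by $1-\delta$. So the diagonal of $\sigma'$ is $Z^{\otimes L}$ applied to the diagonal of $\Pi\sigma\Pi$. The positive semidefinite matrix $\Pi'\sigma'\Pi'$ therefore has trace at most $e^{-aL}$. The claim follows on splitting $q(u)v$ into its positive and negative parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemmas~\ref{lem:amp} and \ref{lem:noise} with $\varepsilon=e^{-aL}$, $\eta=e^{-L^2}$ and
\[
t=1+\left\lfloor\frac{aL}{2\log(D+1)}\right\rfloor\le L .
\]
We get $\dim V_t\le4Me^{-aL/2}$. Since $2Le^{-L^2}\le e^{-L^2/2}$, every state is within
\[
e^{-aLt}+2Le^{-L^2}\le2\exp\left(-\frac{a^2L^2}{2\log(D+1)}\right)
\]
of $V_t$. A quantum measurement is linear and does not increase the $1$-norm, so in that case the same bound holds for $P$ and the image of $V_t$. Now use Lemma~\ref{lem:eig} with $m=\lfloor4Me^{-aL/2}\rfloor$, noting that $9\sqrt2<13$.
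\end{proof}

\begin{lemma}\label{lem:esn}
For each activation there is a $\delta>0$ such that every network is $\delta$-noisy, possibly after exchanging the names of the outcomes $0$ and $1$. If the activation is analytic on its closed window, every network has input dimension $O(L^3)$.
\end{lemma}

\begin{proof}
Suppose that $\varrho$ never equals $1$. By compactness, $\varrho\le1-\delta$ for some $\delta\in(0,1)$. Then $p(u)=Z^{\otimes L}q(u)$, where $q(u)$ is built from $\varrho/(1-\delta)$ and the same weights. If instead $\varrho$ never equals $0$, exchange the names of the outcomes and argue in the same way with $1-\varrho$.

If $\varrho$ is analytic, (P1) gives a polynomial of degree $O(L^2)$ within $e^{-2L^2}$ of $\varrho$ on the window. Substitute it for $\varrho$ to obtain a matrix $\tilde p(u)$. Each column is a tensor product of $L$ vectors of length two. It therefore changes in $1$-norm by at most $(1+2e^{-2L^2})^L-1\le e^{-L^2}$. The matrix $\tilde p(u)$ is a polynomial in $u$ of degree $O(L^3)$, and its coefficients span the required space.
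\end{proof}

\subsection*{Narrow Windows}

Let $\varrho$ be $\varrho_{\rm q}$ or $\varrho_{\rm o}$ with $R\le\frac14$. Write $h(\zeta)=2\varrho(\zeta)-1=\sum_{j\ge0}h_j\zeta^j$ and $w_j=|h_j|R^j$. We check in Supplementary Information~\ref{si:designs} that
\begin{equation}\label{eq:gamma}
\gamma:=\sum_jw_j<1,\qquad\gamma':=\sum_jw_j\frac{2^{j/2}-1}{\sqrt2-1}<1 .
\end{equation}
Let $\chi_S(x)=\prod_{i\in S}(2x_i-1)$. For a function $f=\sum_S\hat f(S)\chi_S$ and a vector $v$, both indexed by $\{0,1\}^L$, define the dual norms
\[
\|f\|_{\mathcal A}=\sum_S|\hat f(S)|,\qquad\|v\|_*=\max_S|\chi_S^\top v| .
\]
The first is submultiplicative. The second satisfies $\|v\|_*\le\|v\|_1\le2^{L/2}\|v\|_*$, by Cauchy--Schwarz and Parseval's identity.

\begin{lemma}\label{lem:narrow}
Every network has the following properties.
\begin{enumerate}
\item[(a)] In the norm $\|\cdot\|_*$, the vector $p(u)v$ is within $\gamma^s\|v\|_*$ of $\operatorname{span}\{\chi_S:|S|\le s\}$.
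\item[(b)] Let $\tau=\lceil\log L/\log(1/\gamma')\rceil$. Every product $T$ of $\tau$ transition matrices satisfies $\|Tv\|_1\le e\|v\|_*$.
\end{enumerate}
\end{lemma}

Part (b) uses backward sampling of the dependencies of each update, a standard method for interacting systems \cite{GL,LS}.

\begin{proof}
For fixed $u$, the function $z_i$ is affine in $x$, so $\|z_i\|_{\mathcal A}=\max_x|z_i|\le R$. Hence $\|h(z_i)\|_{\mathcal A}\le\gamma$. Since $p(u)^\top\chi_S=\prod_{i\in S}h(z_i)$, we get $|\chi_S^\top p(u)v|\le\gamma^{|S|}\|v\|_*$. Subtracting from $p(u)v$ its orthogonal projection onto the stated span proves (a).

For (b), note that $\|z_i/R\|_{\mathcal A}\le1$. We can therefore produce a random sign with mean $z_i/R$ by choosing, at random and independently of $x$, a constant sign or one of the functions $\pm(2x_{i'}-1)$. To update detector $i$, choose $j$ with probability $w_j$ and multiply $j$ independent such signs by the sign of $h_j$. With the remaining probability $1-\gamma$, use a fair sign. The result has mean $h(z_i)$, which is the correct mean for twice the new bit minus one. When $j$ is chosen, at most $j$ old bits are read.

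Make all these choices in advance for $\tau$ steps. The final outcome is then a function of some number $J$ of the initial bits. Tracing dependencies backward, $J$ is dominated by generation $\tau$ of a branching process with $L$ ancestors and offspring generating function
\[
\psi(\xi)=1+\sum_jw_j(\xi^j-1).
\]
By convexity and \eqref{eq:gamma}, $0\le\psi(\xi)-1\le\gamma'(\xi-1)$ on $[1,\sqrt2]$. The mean of $2^{J/2}$ is therefore at most $(1+\gamma'^\tau)^L\le e$.

If $\|W\|_\infty\le1$, then $T^\top W$ is an average of functions that are bounded by $1$ and depend on $J$ bits. Each has $\mathcal A$-norm at most $2^{J/2}$, by Cauchy--Schwarz and Parseval's identity. So $\|T^\top W\|_{\mathcal A}\le e$, and (b) follows by duality.
\end{proof}

\subsection*{Delay Lines}

For the upper bounds, one layer of detectors computes many independent functions of the latest input, and further layers delay them. A layer has $b$ groups of $g$ detectors. Given input weights $B_{ik}\in[-R,R]$ for $1\le i\le b$ and $1\le k\le g$, and an offset $o\in[0,1]$, define
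\begin{equation}\label{eq:features}
f_{\mathbf k}(u)=\prod_{i:\,k_i\ne0}\bigl(\varrho(B_{ik_i}u)-o\bigr),\qquad\mathbf k\in\{0,\dots,g\}^b .
\end{equation}
By Criterion 3 we can fix $A_0\in(0,R]$ with $\beta:=\varrho(A_0)-\varrho(0)\ne0$.

\begin{lemma}\label{lem:delay}
Suppose that the inputs are i.i.d.\ and that the Gram matrix of the functions \eqref{eq:features} has least eigenvalue at least $\mu>0$. For each integer $s\ge1$ with $gs\le L$, some network satisfies \eqref{eq:goal} with
\[
n=(g+1)^s,\qquad\Lambda=n^{-1}|\beta|^{2s^2/b}\mu^{\lceil s/b\rceil}.
\]
\end{lemma}

\begin{proof}
Arrange $s$ groups in $t=\lceil s/b\rceil$ layers of $b$ groups, the last layer possibly incomplete. Label detectors by layer, group and position, and set
\[
z_{1,i,k}=B_{ik}u,\qquad z_{j+1,i,k}=A_0x_{j,i,k}.
\]
Unused detectors have $z=0$. The value of detector $(j,i,k)$ at time $0$ depends on a chain of $j$ random draws that starts with the input $u_{-j}$. Different detectors use disjoint chains, so they are independent given the history.

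Put $o_1=o$ and $o_{j+1}=\varrho(0)+\beta o_j\in[0,1]$. By induction on $j$, the mean of $x_{j,i,k}-o_j$ given the history is $\beta^{j-1}(\varrho(B_{ik}u_{-j})-o)$.

There are $n$ ways to select at most one detector from each group. For a selection $\sigma$, let
\[
W_\sigma(x)=\prod_{(j,i,k)\in\sigma}(x_{j,i,k}-o_j),
\]
so that $\|W_\sigma\|_\infty\le1$. If $\mathbf k_j$ records the selection in layer $j$, then
\[
W_\sigma^\top P=\beta^{m_\sigma}\prod_{j=1}^tf_{\mathbf k_j}(u_{-j}),\qquad 0\le m_\sigma\le s(t-1)\le s^2/b .
\]
The inputs are independent, so the Gram matrix of the products is the Kronecker product of the Gram matrices of the layers. Its least eigenvalue is at least $\mu^t$. For $W=\sum_\sigma\omega_\sigma W_\sigma$ we obtain
\[
\E(W^\top P)^2\ge|\beta|^{2s^2/b}\mu^t\|\omega\|_2^2,\qquad\|W\|_\infty^2\le n\|\omega\|_2^2 .
\]
The first inequality also shows that the $W_\sigma$ are linearly independent.
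\end{proof}

\begin{lemma}\label{lem:layer}
Take $\varrho_{\rm q}$ with $o=\frac12$, or $\varrho_{\rm o}$ with $o=1$. For $g,b\ge1$, let $H=(2g+1)^b$ and $B_{ik}=(R/H)\,k(2g+1)^{i-1}$. For a uniform input, the Gram matrix of the functions \eqref{eq:features} has least eigenvalue at least $e^{-CH^3}$.
\end{lemma}

The proof is a Wronskian estimate, given in Supplementary Information~\ref{si:layer}.

\begin{lemma}\label{lem:upper}
Take $\varrho_{\rm q}$ or $\varrho_{\rm o}$ in any of their windows, uniform inputs, and a fixed $\nu>0$. For $L^\nu\le\ell\le L$, some network satisfies \eqref{eq:goal} with $n\ge2^\ell$ and $\log(1/\Lambda)=O(\Psi(\ell,L))$, where the constant may depend on $\nu$.
\end{lemma}

\begin{proof}
Choose
\[
g=\min\bigl(\lfloor L/\ell\rfloor,\lfloor\ell^{1/7}\rfloor\bigr),\qquad
b=\left\lfloor\frac{\log\ell}{6\log(2g+1)}\right\rfloor,\qquad
s=\left\lceil\frac{\ell}{\log_2(g+1)}\right\rceil .
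\]
For large $L$ we have $g,b\ge1$. Also $s\le\ell$, $gs\le L$, $(g+1)^s\ge2^\ell$ and $H^3\le\sqrt\ell$. Lemmas~\ref{lem:delay} and \ref{lem:layer} give
\[
\log(1/\Lambda)=O\bigl(\ell+s^2/b+\ell^{3/2}\bigr)=O\left(\ell^{3/2}+\frac{\ell^2}{\log\ell\,\log(g+1)}\right).
\]
Since $\ell\ge L^\nu$, we have $\log\ell\ge\nu\log L$ and $\log(g+1)\ge c\log(2L/\ell)$. Both terms are therefore $O(\Psi(\ell,L))$.
\end{proof}

\subsection*{A Nonanalytic Activation}

Here the idea is to let each previous outcome move the singularity of the activation to a different input value. The singularities of the output then reveal the weight vector.

\begin{lemma}\label{lem:kink}
For the activation and inputs of Theorem~\ref{thm:main}(iii), some network satisfies \eqref{eq:goal} for every $W$, with $\Lambda=e^{-CL}$.
\end{lemma}

\begin{proof}
On its window, $\varrho$ takes values in $[\frac38,\frac34]$ and has slope between $1$ and $2$. Put
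\[
\varepsilon=\frac{80^{-L}}{4L},\qquad\langle x\rangle=\sum_j2^{-j}x_j,\qquad b_i=2+\frac iL,\qquad
z_i=\frac{x_i+\varepsilon\langle x\rangle-b_iu}{40}.
\]
Then $|z_i|\le\frac18$, so this defines a network. Fix all inputs before $u=u_{-1}$. This fixes $P'=P_{-1}$, whose entries are at least $4^{-L}$. Let $F$ be the multilinear extension of $W$ to $[0,1]^L$, and let $G$ be the maximum of $|\partial_iF|$ over all $i$ and all points of this cube. The output is
\[
f(u)=W^\top p(u)P'=\sum_xP'_x\,F\bigl(\varrho(z_1),\dots,\varrho(z_L)\bigr).
\]
It is a piecewise polynomial of degree at most $rL$, with possible breakpoints at $u_{i,x}=(x_i+\varepsilon\langle x\rangle)/b_i$.

We first separate the breakpoints. Those with $x_i=0$ lie in $[0,\varepsilon/2]$. For a given $i$, those with $x_i=1$ lie in $[1/b_i,1/b_i+\varepsilon/2]$ and are at least $\Delta=\varepsilon2^{-L}/3$ apart. The numbers $1/b_i$ lie in $[\frac13,\frac12]$ and are at least $1/(9L)$ apart. So if $x_i=1$, the point $u_{i,x}$ is at distance at least $\Delta$ from $\pm1$ and from the breakpoint of every other pair $(i',x')$. Only one argument of one summand changes its formula there. The jump of $f^{(r)}$ at this point therefore has modulus
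\begin{equation}\label{eq:jump}
P'_x\,r!\,(b_i/40)^r\,|\partial_iF(y)|,\qquad y_j=\varrho\bigl(z_j(x,u_{i,x})\bigr).
\end{equation}

Next we find a large jump. Choose $i$ so that $|\partial_iF|$ attains $G$. For $j\ne i$, the number $y_j$ in \eqref{eq:jump} is within $\varepsilon$ of $\varrho((x_j-b_j/b_i)/40)$. As $x$ ranges over the strings with $x_i=1$, these latter values form a product grid. It has two points in each coordinate $j\ne i$, at least $1/40$ apart. The function $\partial_iF$ is multilinear and does not depend on $y_i$. By linear interpolation in one coordinate at a time, its modulus is at least $80^{-L}G$ at some grid point. It is also $2G$-Lipschitz in each coordinate. For the corresponding $x$,
\[
|\partial_iF(y)|\ge80^{-L}G-2L\varepsilon G=\tfrac12\,80^{-L}G .
\]

The jump \eqref{eq:jump} is thus at least $e^{-CL}G$. One of the two one-sided limits of $f^{(r)}$ is at least half as large in modulus. On that side, $f$ is a polynomial on an interval of length $\Delta\ge e^{-CL}$. Rescaling (P3) to this interval gives $\|f\|\ge e^{-CL}G$, with a larger $C$.

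Finally, $f(u)$ is an average of entries of $W$, and any two entries differ by at most $LG$. Hence $\|W\|_\infty\le\|f\|+LG\le e^{CL}\|f\|$, after enlarging $C$ again. Squaring and averaging over the earlier inputs proves the lemma.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:main} and \ref{thm:spectrum}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds in (i) and (ii), in their stronger forms, follow from Theorem~\ref{thm:general} and Lemma~\ref{lem:esn}. We take $D$ to be the size of the alphabet in (i), and $D=O(L^3)$ in (ii). For (iii), Lemmas~\ref{lem:noise} and \ref{lem:esn} place $P$ within $e^{-aL}$ of a subspace of dimension at most $4\cdot2^Le^{-aL}\le2^{L-1}$. Lemma~\ref{lem:eig} then gives $\kappa_{2^L}\le9e^{-aL/2}$.

For the upper bound in (i), take $g=b=1$, $s=L$ and $o=0$ in Lemma~\ref{lem:delay}. Choose $B_{11}>0$ so that $\varrho$ is strictly monotonic on $[-B_{11},B_{11}]$. The functions $1$ and $\varrho(B_{11}u)$ are linearly independent under the input law, so $\mu$ is a positive constant. This gives $n=2^L$ and $\Lambda=2^{-L}|\beta|^{2L^2}\mu^L$. The upper bound in (ii) is Lemma~\ref{lem:upper} with $\ell=L$, and the one in (iii) is Lemma~\ref{lem:kink}.

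The statements for $\lambda_n(K)$ follow from $\lambda_n(K)\le\kappa_n$ and the remark after \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $\cP$ be the space from Lemma~\ref{lem:esn}, of dimension at most $D=\Theta(L^3)$. Put
\[
s=\left\lfloor\frac{c_1\ell}{\log(2L/\ell)}\right\rfloor,\qquad t=\left\lfloor\frac{\ell}{4\log_2(D+1)}\right\rfloor ,
\]
and let $V_1=\operatorname{span}\{\chi_S:|S|\le s\}$. For $\ell\ge C\log^2L$ we have $s,t\ge1$ and $st\ge c\,\Psi(\ell,L)$. For a small enough absolute constant $c_1$,
\[
\log\dim V_1\le s\log(eL/s)\le2c_1\bigl(1+\log(1/c_1)\bigr)\ell\le\tfrac14\ell\log2 .
\]

Apply Lemma~\ref{lem:amp} in the norm $\|\cdot\|_*$. By Lemma~\ref{lem:narrow}(a) and the comparison of norms, we may take $\varepsilon=\gamma^s$ and $\eta=2^{L/2}e^{-L^2}$. This gives a subspace $V_t$ of dimension at most $2^{\ell/2}$. For each history, the point $v\in V_t$ nearest to $P_{-\tau}$ satisfies
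\[
\|P_{-\tau}-v\|_*\le\gamma^{st}+2t\eta,\qquad\|v\|_1\le2^{L/2}\|v\|_*\le2^{1+L/2}.
\]

Write $P=TP_{-\tau}$, where $T$ is a product of $\tau$ transition matrices. Replace each factor by its approximation in $\cP$ to get $\tilde T$. In the operator norm induced by the $1$-norm, $\|T-\tilde T\|\le2\tau e^{-L^2}$. By Lemma~\ref{lem:narrow}(b),
\[
\|P-\tilde Tv\|_1\le e\|P_{-\tau}-v\|_*+\|(T-\tilde T)v\|_1\le e\gamma^{st}+e^{-L^2/2}.
\]
The vector $\tilde Tv$ lies in the fixed space $\operatorname{span}(\cP^\tau V_t)$. Since $\tau=O(\log L)$, this space has dimension at most $D^\tau2^{\ell/2}\le2^{\ell-1}$ once the constant in $\ell\ge C\log^2L$ is large enough. Lemma~\ref{lem:eig} gives
\[
\kappa_{2^\ell}\le9\bigl(e\gamma^{st}+e^{-L^2/2}\bigr)^{1/2}\le e^{-c\Psi(\ell,L)},
\]
because $\Psi(\ell,L)\le L^2$ and $\Psi(\ell,L)\to\infty$ uniformly over the range of $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:runs}]
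Let $\ell=\lfloor\log_2n_L(N)\rfloor$. Either $\ell<C\log^2L$, or Theorem~\ref{thm:spectrum} gives $\log(N+1)\ge c\ell^2/\log^2L$. This proves the first claim.

For the second, take $\ell=\lfloor c_2\log L\sqrt{\log N}\rfloor$ with a small constant $c_2$. For large $L$ it lies between $L^{\nu/2}$ and $L^{1-\nu/3}$, so $\Psi(\ell,L)\le(3c_2^2/\nu)\log N$. If $c_2$ is small enough, Theorem~\ref{thm:spectrum} gives $\cN_L(2^\ell)<N$. Hence $n_L(N)\ge2^\ell$.
\end{proof}

\appendix
\setcounter{section}{18}
\section{Supplementary Information}

\subsection{Constants for the Two Designs}\label{si:designs}

Both sums in \eqref{eq:gamma} increase with $R$, so it is enough to take $R=\frac14$. For the qubit design, $h(\zeta)=\sin2\zeta$, and
\[
\gamma=\sinh\tfrac12<0.53,\qquad\gamma'=\frac{\sinh(1/\sqrt2)-\sinh(1/2)}{\sqrt2-1}<0.6 .
\]
For the optical design, $h(\zeta)=1-(2/e)e^{-2\zeta-\zeta^2}$. Thus $h_0=1-2/e$, and for $j\ge1$ the number $|h_j|$ is at most the $j$th Taylor coefficient of $(2/e)e^{2\zeta+\zeta^2}$. Hence
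\[
\gamma\le1-\frac4e+\frac2e\,e^{9/16}<0.83,\qquad
\gamma'\le\frac2e\cdot\frac{e^{1/\sqrt2+1/8}-e^{9/16}}{\sqrt2-1}<0.97 .
\]

\subsection{Noise Analysis}\label{si:noise}

We derive \eqref{eq:mse}, following Ref.~\cite{Hu}. Multinomial sampling gives
\[
\E\hat P\hat P^\top=(1-1/N)K+\diag(\bar P)/N .
\]
Choose a basis $W_j$ that is orthonormal for $\diag(\bar P)$ and satisfies $W_i^\top KW_j=\kappa_j\delta_{ij}$. For $\kappa_j>0$, put $y_j=W_j^\top P/\sqrt{\kappa_j}$. The error of $W=\sum_j\omega_jW_j$ is
\[
\E y^2-2\sum_{j:\,\kappa_j>0}\omega_j\sqrt{\kappa_j}\,\E\,yy_j+\sum_j\omega_j^2\left(\kappa_j+\frac{1-\kappa_j}N\right).
\]
Minimizing over each $\omega_j$ gives \eqref{eq:mse}. The smoothed estimator of Ref.~\cite{ENS} is an invertible affine function of $\hat P$. Since the entries of $\hat P$ sum to one, it yields the same family of linear outputs, so our bounds apply to it unchanged.

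\subsection{Proof of Lemma \ref{lem:layer}}\label{si:layer}

\begin{proof}
Let $f=\sum_{\mathbf k}\omega_{\mathbf k}f_{\mathbf k}$ with real $\omega\ne0$. Put $\theta=R/H$ and $v=\theta u$. We have
\[
\varrho_{\rm q}(\zeta)-\tfrac12=\frac{e^{2\mathrm i\zeta}-e^{-2\mathrm i\zeta}}{4\mathrm i},\qquad
\varrho_{\rm o}(\zeta)-1=-e^{-1}e^{-2\zeta-\zeta^2}.
\]
The integers $\sum_ik_i(2g+1)^{i-1}$ with digits $-g\le k_i\le g$ are distinct, and their moduli are less than $H/2$. Expanding the products therefore gives
\[
f=\sum_{j=1}^m\omega'_je^{q_j},\qquad q_j=\alpha_jv+\alpha'_jv^2,\qquad m\le H .
\]
Here the $\alpha_j$ are distinct Gaussian integers with $|\alpha_j|\le H$, and the $\alpha'_j$ are integers with $|\alpha'_j|\le H^2$. Each exponential comes from only one $\mathbf k$, so $\|\omega'\|_2\ge3^{-b}\|\omega\|_2\ge\|\omega\|_2/H$. It is enough to prove $\|f\|\ge e^{-CH^3}$ when $\|\omega'\|_2=1$.

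Since $R\le1$, we have $|q_j|\le2$ on $[-1,1]$ and $|q_j|\le20$ on the complex disk $|u|\le4$. Let $\Omega(u)$ be the Wronskian matrix of the $e^{q_j}$, with derivatives in $u$ of orders $0,\dots,m-1$. The derivative of order $i$ equals $\theta^ie^{q_j}$ times a polynomial in $v$ of degree at most $i$ with Gaussian integer coefficients. Therefore
\[
\det\Omega(u)=\theta^{m(m-1)/2}\,\Phi(v)\prod_je^{q_j},
\]
where $\Phi$ has Gaussian integer coefficients and degree at most $H^2$. Exponentials of polynomials whose pairwise differences are nonconstant are linearly independent. Linearly independent analytic functions have a Wronskian that is not identically zero. So $\Phi\ne0$, and its leading coefficient has modulus at least one.

By (P2), some $u_0\in[-1,1]$ satisfies $|\det\Omega(u_0)|\ge(\theta/2)^{2H^2}e^{-2H}$. By Cauchy's estimate, the entries of $\Omega(u_0)$ have modulus at most $e^{20}H!$. Its least singular value is therefore at least
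\[
\frac{|\det\Omega(u_0)|}{(e^{20}H\cdot H!)^{m-1}}\ge e^{-C_1H^3}.
\]
After enlarging $C_1$, it follows that $|f^{(i)}(u_0)|\ge e^{-C_1H^3}$ for some $i<H$.

Let $f_d$ be the Taylor polynomial of $f$ at $0$ of degree $d$. Since $|f|\le e^{20}H$ on $|u|\le4$, we have $|f-f_d|\le e^{20}H2^{-d}$ on $|u|\le2$. Apply (P3) to $f_d$ and Cauchy's estimate to $f-f_d$. This gives
\[
e^{-C_1H^3}\le(d+1)^{2H+1}\|f\|+\bigl((d+1)^{2H+1}+H!\bigr)e^{20}H2^{-d}.
\]
Take $d=\lceil C_2H^3\rceil$, with $C_2$ so large that the last term is at most half the left side for all $H\ge3$. Then $\|f\|\ge e^{-CH^3}$.
\end{proof}

\subsection{Note on Related Results}

Polloreno \cite{Polloreno} argues that the single-run capacity $\sum_j\kappa_j$ of a physical stochastic reservoir is polynomial in $L$. We do not use that statement. Since $\kappa_1=1$, an upper bound on this sum alone cannot show that $1/\kappa_n$ grows much faster than $n$ unless the capacity is close to one. Our bounds concern the individual eigenvalues, and so cover every number of runs. Li et al.~\cite{Li} bound the learning capacity of a given noisy quantum processor by quadratic statistics of its states.

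Xiong et al.~\cite{Xiong} prove exponential concentration and loss of memory for scrambling reservoirs, and loss of memory under several noise models. Baumann, Stein and Linnhoff-Popien \cite{Baumann} show that under depolarizing noise the longest possible memory is exponential in the number of qubits refreshed per step. Theorem~\ref{thm:general} assumes no scrambling and no limit on refreshing. Ballarin, Grigoryeva and Ortega \cite{Ballarin} study the analogous ill-conditioning in deterministic linear ESNs, where it arises from their Krylov structure.

\end{document}
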